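# Beyond Quadratic: Log-Concave Sampling with Nearly Linearly Many Proximal Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

The best guarantees for sampling a general log-concave distribution on $\mathbb R^d$ use $\widetilde O(d^2)$ oracle calls. This is so even for an isotropic convex body, from a warm start, and with access to Euclidean projections. We show that a proximal oracle, which returns the MAP denoiser of the target, allows nearly linear complexity. For any isotropic log-concave distribution, $\widetilde O(d)$ proximal queries suffice from a warm start, and $\widetilde O(d^{5/4})$ suffice from a cold start. If the target is also strongly log-concave with constant modulus, $\widetilde O(d)$ queries suffice from a cold start. No smoothness, Lipschitz bound or function value is needed, and the dependence on the total variation error is polylogarithmic. The algorithm anneals along the Moreau envelopes of the potential, and moves at each level with a bouncy particle subject to gravity.

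## 1 Introduction

Log-concave sampling is a basic tool in Bayesian inference, inverse problems and private learning. Many of its targets are not smooth: they come with hard constraints, or with regularizers that promote sparsity or low rank. Such targets can be sampled in polynomial time, but for an isotropic target and a warm start the best guarantees are quadratic in the dimension (Kook and Vempala, 2026; Zhang, 2026). The reason is geometric. A typical point of an isotropic cube lies about $1/d$ from the boundary, so a local walk moves about $1/d$ per coordinate in each step, and it needs $d^2$ steps to cross the body.

In optimization, the usual remedy for nonsmoothness is the proximal map, an implicit step that resolves all constraints at once. It is often cheap. For example, projecting onto a nuclear-norm ball takes one singular value decomposition, as does the direct membership test. Proximal maps have long been used in sampling too (Pereyra, 2016; Bubeck et al., 2018), but to our knowledge no guarantee stated for them improves on $d^2$ for general targets. This leaves the following question.

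> **Can a proximal oracle break the quadratic barrier for log-concave sampling?**

We answer it affirmatively. Our sampler starts from a wide Gaussian and gradually lowers the noise level of the MAP denoiser. At high noise levels it needs many annealing steps, but each is cheap. At low noise levels each step is expensive, but few are needed. We prove that the product of the two costs is nearly linear in $d$ at every scale. Related work is discussed after the method and after the rates.

## 2 Background

**Log-concave sampling.** Let $\pi\propto e^{-F}$, where $F:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is closed and convex, and $0<\int e^{-F}<\infty$. The goal is to produce a point whose law is within $\varepsilon$ of $\pi$ in total variation (TV). The target is *isotropic* if it has mean zero and identity covariance. A law $\nu$ is *$M$-warm* for $\pi$ if $\int\nu^2/\pi\le M$.

**Proximal operators.** For $\lambda>0$, the Moreau envelope of $F$ is
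$$F_\lambda(x)=\min_y\Big\{F(y)+\frac{|x-y|^2}{2\lambda}\Big\},$$
and $\operatorname{prox}_{\lambda F}(x)$ is the minimizing $y$. It is the MAP estimate of a draw from $\pi$ observed in Gaussian noise of variance $\lambda$. A *proximal query* returns this point for a chosen pair $(x,\lambda)$. For the uniform distribution on a convex body, it is a Euclidean projection.

We use the following standard facts (Bauschke and Combettes, 2017):
$$\nabla F_\lambda(x)=\frac{x-\operatorname{prox}_{\lambda F}(x)}{\lambda},\qquad \partial_\lambda F_\lambda(x)=-\tfrac12|\nabla F_\lambda(x)|^2. \tag{1}$$
The gradient is $1/\lambda$-Lipschitz, and $|x-\operatorname{prox}_{\lambda F}(x)|$ is nondecreasing in $\lambda$. If $F$ is $\sigma^{-2}$-strongly convex, then $F_\lambda$ is $(\sigma^2+\lambda)^{-1}$-strongly convex.

## 3 Proximal-based annealed sampling

In this section $F$ is $\sigma^{-2}$-strongly convex, and its minimizer has norm at most $D$. The general case reduces to this one. We measure the thickness of the target as follows.

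**Definition 1.** $F$ has *Gaussian inradius at least $r$* if, for some point $x_0$,
$$\mathbb P\big(F(x_0+r\xi)\le\min F+d\big)\ge\tfrac34,\qquad \xi\sim\mathcal N(0,I_d).$$

The algorithm does not need to know $x_0$. Every isotropic log-concave target has $r\ge1/\operatorname{polylog}(d)$ (Lemma 1).

### 3.1 From Moreau envelopes to an annealing path

Let $Z_\lambda=\int e^{-F_\lambda}$ and $\pi_\lambda=e^{-F_\lambda}/Z_\lambda$, and put $Z_0=\int e^{-F}$. For large $\lambda$, the law $\pi_\lambda$ is nearly Gaussian. We follow this path down to $\lambda_*$, at a pace set by $k(\lambda)$:
$$\lambda_*=\frac{r^2}{d^2},\qquad k(\lambda)=\min\Big\{d,\ \frac{6d\sqrt\lambda}{r}\Big\}.$$
For a cube, $k(\lambda)$ is roughly the number of constraints violated by a draw from $\pi_\lambda$. In general, we show that $|\nabla F_\lambda|$ is typically $O(\sqrt{k/\lambda})$. We also show that shrinking $\lambda$ by a factor $1+1/(2\sqrt k)$ preserves warmness.

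### 3.2 A bouncy particle with gravity

At each level we need a sampler whose cost is linear in the typical size of the gradient. Let $U$ be a potential with Lipschitz gradient. Give the position $x$ a velocity $v\in\mathbb R^d$ and one extra scalar velocity $\omega$. For a constant $\gamma>0$, write
$$p=(v,\omega),\qquad n(x)=(\nabla U(x),-\gamma).$$
Between jumps, the state follows
$$\dot x=v,\qquad\dot v=0,\qquad\dot\omega=-\gamma. \tag{2}$$
At rate $\langle p,n(x)\rangle_+$, the velocity is reflected:
$$p\leftarrow p-2\frac{\langle p,n(x)\rangle}{|n(x)|^2}\,n(x). \tag{3}$$
One may picture a ball bouncing on the graph of $U/\gamma$, although its height is never needed.

**Algorithm 1: Bounce.** *Input:* $\nabla U$, a point $x$, and parameters $\gamma,T,\ell$.

Set $\Lambda=2\gamma\sqrt\ell$. Perform $J=\lceil400\ell\rceil$ rounds, skipping each independently with probability $1/2$, and return $x$. A round consists of three steps.

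1. Draw $p\sim\mathcal N(0,I_{d+1})$ and an exponential time $\tau$ with mean $T$.
2. Draw a Poisson process of rate $\Lambda$ on $[0,\tau]$.
3. Follow (2) until time $\tau$. At each Poisson time, evaluate $n(x)$ and apply (3) with probability $\min\{1,\langle p,n(x)\rangle_+/\Lambda\}$.

### 3.3 Removing the remaining bias

At level $\lambda_*$, rejection sampling for $\pi$ succeeds with constant probability. It can be carried out without function values. Put $q_s(x)=|x-\operatorname{prox}_{sF}(x)|^2/(2s)$. By (1), for $\lambda_f<\lambda_*$,
$$e^{F_{\lambda_*}(x)-F_{\lambda_f}(x)}=\exp\Big(-\int_{\lambda_f}^{\lambda_*}q_s(x)\,\frac{ds}{s}\Big). \tag{4}$$
The right side is the probability that a Poisson process has no points.

**Algorithm 2: Proximal annealing.** *Input:* the proximal oracle and $\sigma,r,D,\delta$.

Set $\ell=\log(1/\delta)$, $\lambda_0=d\sigma^2+D^2$, $\lambda_f=\delta^3r^2/(16d^3)$ and $W=12+4\ell$.

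1. Set $\lambda=\lambda_0$ and draw $x\sim\mathcal N(0,\lambda_0I)$.
2. Update $x$ by Bounce, with $U=F_\lambda$, $\gamma^2=(2k(\lambda)+4\ell)/\lambda$ and $T^2=\sigma^2+\lambda$.
3. If $\lambda>\lambda_*$, replace it by $\max\{\lambda_*,\ \lambda/(1+\tfrac12k(\lambda)^{-1/2})\}$ and return to step 2.
4. Draw a Poisson process of intensity $W\,ds/s$ on $[\lambda_f,\lambda_*]$. At each point $s$, reject with probability $\min\{1,q_s(x)/W\}$. If there is no rejection, output $x$. Otherwise return to step 1.

**Remarks.** Sampling from a Moreau envelope goes back to Pereyra (2016) and Durmus et al. (2018). Habring et al. (2025) proposed running Langevin dynamics along successive envelopes. Our contribution to this path is the bound $k(\lambda)$ and the resulting schedule. Its proof uses log-concavity of a partition function, as in the annealing analysis of Lovász and Vempala (2006).

With $\gamma=0$, the process (2)–(3) is the bouncy particle sampler (Peters and de With, 2012; Bouchard-Côté et al., 2018). It belongs to the general family of Vanetti et al. (2017). For the standard sampler, the relaxation time proved by Lu and Wang (2022) carries an extra factor $\sqrt d$, which gravity removes. We use test functions built from a Poisson equation, as is customary in hypocoercivity (Dolbeault et al., 2015; Cao et al., 2023). The extra velocity lets us choose them so that reflections leave them unchanged.

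## 4 Convergence theory

We first state the main result informally. The formal statements are Theorems 2 and 3 in Appendix B.

**Theorem 1 (Informal).** *Let $\pi$ be log-concave, with $s_1^2I\preceq\operatorname{Cov}(\pi)\preceq s_2^2I$. A sample within TV distance $\varepsilon$ of $\pi$ can be produced with the following expected numbers of proximal queries.*

- **(Strongly log-concave)** *If the potential is $\sigma^{-2}$-strongly convex: $\widetilde O(d\,\sigma/s_1)$, from a cold start.*
- **(Warm)** *From a warm start: $\widetilde O(d\,s_2/s_1)$.*
- **(Cold)** *From a point within $s_2\sqrt d$ of the mean: $\widetilde O(d^{5/4}s_2/s_1)$.*

The hidden factors are polylogarithmic in all parameters, including $1/\varepsilon$ and the warmness. The work outside the oracle is $O(d)$ arithmetic operations per query on average. Taking the potential to be an indicator gives the following.

**Corollary 1.** *The uniform distribution on any isotropic convex body can be sampled with $\widetilde O(d)$ Euclidean projections from a warm start, and with $\widetilde O(d^{5/4})$ from a cold start.*

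With membership or evaluation queries, the best warm-start bounds we know of are $\widetilde O(d^2)$ (Kook et al., 2024; Kook and Vempala, 2026; Zhang, 2026). With projections, the Langevin analyses of Bubeck et al. (2018) and Brosse et al. (2017) give $\widetilde O(d^7)$ and $\widetilde O(d^5)$ in TV, times powers of the aspect ratio and of $1/\varepsilon$. Dang and Liang (2025) reach $\widetilde O(d^2)$ from a warm start. Faster composite samplers, such as that of Liu and Chewi (2026), assume an oracle that *samples* a Gaussian tilt of the nonsmooth part. The first case of Theorem 1 implements such an oracle from one that only optimizes.

One could also apply a smooth sampler directly to the last envelope. Its condition number is $\kappa\approx d^2$ when $\sigma\approx r$, so a cost of $\kappa^ad^b$ becomes $d^{2a+b}$. A nearly linear bound therefore requires both full acceleration and no polynomial dimension factor. Recent work achieves subpolynomial dimension dependence for smooth targets (OpenAI, 2026; Guo et al., 2026; see also Zhou and Suzuki, 2026). A fully accelerated bound of that kind, combined with our Proposition 1, would give $d^{1+o(1)}$. Theorem 2 does not use those methods, and it loses only three logarithmic factors.

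## 5 Conclusions and limitations

A proximal oracle reduces the cost of general log-concave sampling from quadratic to nearly linear in the dimension, given isotropy and either a warm start or strong log-concavity.

Several questions remain. We do not prove a matching lower bound. Without strong log-concavity, our cold-start bound has an extra factor $d^{1/4}$. The cost is linear in the aspect ratio $s_2/s_1$, and we do not address rounding a badly conditioned target. Finally, we assume exact proximal queries, which for some sets cost much more than membership tests.

## Appendix A. Notation and cited results

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\xi$ for a standard Gaussian vector. The symbols $C$ and $\lesssim$ denote or hide universal constants. The Poincaré constant $C_P$ of $\pi$ is the least number such that $\operatorname{Var}_\pi h\le C_P\,\mathbb E_\pi|\nabla h|^2$ for all $h$. Besides Prékopa's theorem that marginals preserve log-concavity, we use four results.

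**(F1)** (Klartag, 2023.) Every log-concave $\pi$ satisfies $C_P\le C\log(2d)\,\|\operatorname{Cov}\pi\|_{\rm op}$.

**(F2)** (Bobkov and Ledoux, 1997.) If $h$ is $1$-Lipschitz and $0\le t\le C_P^{-1/2}$, then $\mathbb E_\pi e^{t(h-\mathbb E_\pi h)}\le3$.

**(F3)** (Bizeul and Klartag, 2025.) Let $X$ be isotropic and log-concave. Let $\|\cdot\|_A$ be the gauge of a convex body with the origin in its interior. Then $\mathbb E\|\xi\|_A\le Q_d\,\mathbb E\|X\|_A$, where $Q_d=C\log^C(3d)\ge1$.

**(F4)** (Bakry et al., 2014.) Let $U$ be smooth with $\nabla^2U\succeq\alpha I$, $\alpha>0$. Let $\mathcal L=\Delta-\langle\nabla U,\nabla\rangle$ and $P_t=e^{t\mathcal L}$. Then $|\nabla P_tg|^2\le\alpha\|g\|_\infty^2/(e^{2\alpha t}-1)$. For smooth $u$ in the domain of $\mathcal L$, Bochner's identity holds under the law proportional to $e^{-U}$:
$$\mathbb E(\mathcal Lu)^2=\mathbb E\big[|\nabla^2u|^2+\langle\nabla u,\nabla^2U\,\nabla u\rangle\big].$$

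Of these four, Theorem 2 uses only (F4).

## Appendix B. Formal statement of the convergence guarantee

**Assumption 1.** $F$ is closed and $\sigma^{-2}$-strongly convex. Its minimizer has norm at most $D$, and its Gaussian inradius is at least $r$, where $0<r\le\sigma$.

**Theorem 2 (Strongly log-concave targets).** *Suppose Assumption 1 holds and $\varepsilon\in(0,1)$. Let $R=3d(\sigma+D)/(r\varepsilon)$ and $\delta=R^{-C}$ for a large enough $C$. Then the output of Algorithm 2 is within TV distance $\varepsilon$ of $\pi$. Its expected number of proximal queries is*
$$O\Big(\frac{d\sigma}{r}\log^3R\Big).$$

The proof rests on two propositions, one for the path and one for the dynamics. They are proved in Sections B.1 and B.2.

**Proposition 1.** *Under Assumption 1, the following hold for every $\lambda\ge\lambda_*$.*

(a) $\mathbb E_{\pi_\lambda}\exp(\lambda|\nabla F_\lambda|^2/4)\le e^{k(\lambda)/2}$.

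(b) *If $0\le\eta\le\frac12k(\lambda)^{-1/2}$, then $\pi_\lambda$ is $e^{1/3}$-warm for $\pi_{\lambda/(1+\eta)}$.*

(c) *$\mathcal N(0,\lambda_0I)$ is $e$-warm for $\pi_{\lambda_0}$.*

(d) *$Z_0/Z_{\lambda_*}\ge1/15$ and $\mathrm{TV}(\pi_{\lambda_f},\pi)\le2\delta$.*

**Proposition 2.** *Let $U$ be $T^{-2}$-strongly convex with $L$-Lipschitz gradient, and let $\rho\propto e^{-U}$. Let $\ell=\log(1/\delta)\ge1$. Suppose that $\gamma^2\ge L$ and $\rho(|\nabla U|>\gamma)\le\delta$. From a $9$-warm start, the output of Algorithm 1 is within TV distance $30J\gamma T\sqrt d\,\delta^{1/4}$ of $\rho$. From any start, it uses at most $J\Lambda T$ gradients in expectation.*

*Proof of Theorem 2.* Call one pass through steps 1–4 an *attempt*.

**Cost of an attempt.** Consider the levels in an interval $[\lambda,2\lambda]$ with $\lambda\ge\lambda_*$, and put $k=k(2\lambda)\ge1$. There are $O(\sqrt k)$ such levels. Each has expected cost at most
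$$J\Lambda T\lesssim\ell^2\sqrt k\,\big(1+\sigma/\sqrt\lambda\big).$$
Together they cost at most a constant times
$$\ell^2\big(k+k\sigma/\sqrt\lambda\big)\lesssim\ell^2\,(d+d\sigma/r).$$
The range $[\lambda_*,\lambda_0]$ is covered by $O(\ell)$ such intervals, and step 4 costs $W\log(\lambda_*/\lambda_f)=O(\ell^2)$. An attempt therefore costs $O(\ell^3d\sigma/r)$.

**Accuracy of the annealing.** By Proposition 1(a) and Markov's inequality, the parameters in step 2 satisfy the hypotheses of Proposition 2 with $L=1/\lambda$. By (b) and (c), the exact law of each level, or the initial Gaussian, is $9$-warm for the next level. Markov kernels do not increase TV, so the errors of the levels add. The number of levels and all factors $J\gamma T\sqrt d$ are bounded by a fixed polynomial in $R$ and $\ell$. For large $C$, the law $\nu$ entering step 4 thus satisfies $\mathrm{TV}(\nu,\pi_{\lambda_*})\le\varepsilon/100$.

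**The final test.** Let $a(x)$ denote the quantity (4). Step 4 accepts with probability
$$\tilde a(x)=\exp\Big(-\int_{\lambda_f}^{\lambda_*}\min\{q_s(x),W\}\,\frac{ds}s\Big)\ge a(x).$$
The two differ only if $q_s(x)>W$ for some $s$. Since $s\,q_s(x)$ is nondecreasing, $q_{s'}(x)>W/2$ then holds for all $s'\in[s,2s]$. There are two cases.

- If $2s\le\lambda_*$, then $\tilde a(x)\le2^{-W/2}\le\delta$.
- Otherwise $\lambda_*|\nabla F_{\lambda_*}(x)|^2>W$. By (a) and $k(\lambda_*)\le6$, this event has $\pi_{\lambda_*}$-probability at most $e^{3-W/4}=\delta$.

It follows that $\int|\tilde a\nu-a\pi_{\lambda_*}|\le\varepsilon/50+2\delta$. The measure $a\pi_{\lambda_*}$ is proportional to $\pi_{\lambda_f}$, and its mass is $Z_{\lambda_f}/Z_{\lambda_*}\ge1/15$. By (d), the output is within
$$15(\varepsilon/50+2\delta)+2\delta\le\varepsilon$$
of $\pi$. Attempts are independent, and each succeeds with probability at least $1/30$. Wald's identity gives the total cost. ∎

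To treat general targets, we relate the Gaussian inradius to the covariance. The next lemma is proved in Appendix C.

**Lemma 1.** *Let $\pi\propto e^{-f}$ be log-concave, with $f$ closed.*

(i) *If $\mathbb P(f(x_0+r\xi)\le\min f+td)\ge3/4$ for some $x_0$ and $t\ge1$, then $f$ has Gaussian inradius at least $r/t$.*

(ii) *Suppose $\pi$ has mean $m$ and covariance at least $s_1^2I$, and let $r'=s_1/(16Q_d)$. Then $f(m)\le\min f+d$ and $\mathbb P(f(m+r'\xi)\le\min f+2d)\ge7/8$.*

Lemma 1 and Theorem 2 give the first case of Theorem 1. The other two cases are as follows.

**Theorem 3 (General targets).** *Let $\pi\propto e^{-f}$ be log-concave, with $f$ closed, mean $m$, and known bounds $s_1^2I\preceq\operatorname{Cov}\pi\preceq s_2^2I$. The following expected numbers of proximal queries to $f$ suffice for TV error $\varepsilon$.*

- **(Warm)** *$\widetilde O(d\,s_2/s_1)$, given a draw from an $M$-warm law.*
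- **(Cold)** *$\widetilde O(d^{5/4}s_2/s_1)$, if $|m|\le s_2\sqrt d$.*

*Here $\widetilde O$ hides powers of $\log(3dMs_2/(s_1\varepsilon))$, with $M=4$ in the second case.*

*Proof.* By (F1), we may fix $P=Cs_2^2\log(2d)\ge\max\{C_P,s_2^2\}$. For $\sigma^2\ge P$, define
$$F^y(x)=f(x)+\frac{|x-y|^2}{2\sigma^2}.$$
We run the proximal sampler (Lee et al., 2021; Chen et al., 2022). From $x$, it draws $y=x+\sigma\xi$, and then a new $x$ from the law proportional to $e^{-F^y}$.

**Mixing.** Let $X\sim\pi$, $Y=X+\sigma\xi$ and $h(x)=\mathbb E\,g(x+\sigma\xi)$. Gaussian integration by parts and Cauchy–Schwarz give $|\nabla h(x)|^2\le\operatorname{Var}(g(Y)\mid X=x)/\sigma^2$. By the Poincaré inequality,
$$\operatorname{Var}h(X)\le\operatorname{Var}g(Y)-\operatorname{Var}h(X).$$
So $g\mapsto h$ has squared norm at most $1/2$ on mean-zero functions. The sampler's kernel is this operator composed with its adjoint. It therefore preserves $M$-warmness, and it reaches TV error $\varepsilon/4$ after $N=O(\ell')$ iterations, where $\ell'=\log(3M/\varepsilon)$.

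**Implementation.** By warmness, (F2) and Gaussian tails, all the points $y$ in the exact chain satisfy
$$|y-m|\le C\ell'\sigma\sqrt d \tag{5}$$
with probability at least $1-\varepsilon/4$. Fix such a $y$. We have $r'\le\sigma$, $\min F^y\ge\min f$ and $\mathbb P(|\xi|^2\le8d)\ge7/8$. Lemma 1(ii) thus gives
$$\mathbb P\big(F^y(m+r'\xi)\le\min F^y+C\ell'^2d\big)\ge\tfrac34.$$
By Lemma 1(i), $F^y$ has Gaussian inradius at least $r'/(C\ell'^2)$. Since $\min F^y\le F^y(m)$, its minimizer lies within $C\ell'\sigma\sqrt d$ of $y$. Completing the square turns a proximal query to $F^y$ into one proximal query to $f$.

Theorem 2, with the origin moved to $y$, now implements each iteration to accuracy $\varepsilon/(8N)$. We stop it after $C\log(8N/\varepsilon)$ attempts. This adds at most the same error again, and it bounds the cost even when (5) fails. The total error is at most $\varepsilon$, and the total cost is $\widetilde O(d\sigma/s_1)$. Taking $\sigma^2=P$ proves the warm case.

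**Cold start.** Take $\sigma^2=4P\sqrt d$, and start from $\nu\propto e^{-F^0}$. The point $y=0$ satisfies (5), so $\nu$ can be sampled as above. Let $\bar m=\mathbb E|X|\le\sqrt{2dP}$. Since $\operatorname{Var}|X|\le P$,
$$\mathbb E|X|^2-|X|^2\le P+2\bar m(\bar m-|X|).$$
Also $2\bar m/\sigma^2\le P^{-1/2}$. Jensen's inequality and (F2) give
$$\int\frac{\nu^2}{\pi}=\frac{\mathbb E\,e^{-|X|^2/\sigma^2}}{\big(\mathbb E\,e^{-|X|^2/(2\sigma^2)}\big)^2}\le\mathbb E\,e^{(\mathbb E|X|^2-|X|^2)/\sigma^2}\le3e^{1/4}<4.$$
So $\nu$ is $4$-warm, and the cost is $\widetilde O(d\sigma/s_1)=\widetilde O(d^{5/4}s_2/s_1)$. ∎

### B.1 Proof of Proposition 1

Normalize $\min F=0$.

**Step 1: comparison with a Gaussian convolution.** Let
$$B=\{z:\ F(x_0+rz)\le d\ \text{ and }\ F(x_0-rz)\le d\}.$$
This set is convex and symmetric, and $\mathbb P(\xi\in B)\ge1/2$. We claim that for all $t\ge1$ and $\lambda>0$,
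$$Z_0/Z_\lambda\ge\mathbb P(\xi\in tB)\,e^{-2dt\sqrt\lambda/r}. \tag{6}$$
Put $\theta=t\sqrt\lambda/r$ and $\widetilde F(u)=F\big((u+\theta x_0)/(1+\theta)\big)$. For $z\in tB$ and any $y$, convexity gives
$$\widetilde F(y+\sqrt\lambda z)=F\Big(\frac{y+\theta(x_0+rz/t)}{1+\theta}\Big)\le F(y)+\theta d.$$
Given $x$, take $y=\operatorname{prox}_{\lambda F}(x)$ and $w=(x-y)/\sqrt\lambda$. Shifting the Gaussian yields
$$\mathbb E\,e^{-\widetilde F(x+\sqrt\lambda\xi)}=\mathbb E\,e^{-\widetilde F(y+\sqrt\lambda\xi)+\langle w,\xi\rangle-|w|^2/2}\ge e^{-F_\lambda(x)-\theta d}\;\mathbb E\big[\mathbf 1_{\xi\in tB}\,e^{\langle w,\xi\rangle}\big].$$
By symmetry of $B$ and $\cosh\ge1$, the last expectation is at least $\mathbb P(\xi\in tB)$. The left side integrates over $x$ to $(1+\theta)^dZ_0\le e^{\theta d}Z_0$. This proves (6).

**Step 2: the slope of the log-partition function.** Let $\psi(\lambda)=\log Z_\lambda$. The function $F(y)+|x-y|^2/(2\lambda)$ is jointly convex in $(x,y,\lambda)$. Hence $F_\lambda(x)$ is jointly convex in $(x,\lambda)$, and $\psi$ is concave by Prékopa's theorem. By (1) and integration by parts,
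$$2\lambda\psi'(\lambda)=\lambda\,\mathbb E_{\pi_\lambda}|\nabla F_\lambda|^2=\lambda\,\mathbb E_{\pi_\lambda}\Delta F_\lambda\le d.$$
Concavity, the bound $\psi\ge\log Z_0$, and (6) with $t=1$ also give
$$2\lambda\psi'(\lambda)\le2\log(Z_\lambda/Z_0)\le2\log2+4d\sqrt\lambda/r.$$
Since $d\sqrt\lambda/r\ge1$ for $\lambda\ge\lambda_*$, we conclude that
$$2\lambda\psi'(\lambda)\le k(\lambda). \tag{7}$$

**Step 3: the four claims.**

(a) Using $\operatorname{prox}_{\lambda F}(x)$ as a candidate in the definition of $F_{2\lambda}(x)$ gives $F_{2\lambda}\le F_\lambda-\lambda|\nabla F_\lambda|^2/4$. The expectation in (a) is thus at most $Z_{2\lambda}/Z_\lambda\le e^{\lambda\psi'(\lambda)}$. Now apply (7).

(b) Put $\lambda_\pm=\lambda/(1\pm\eta)$, and note that $\eta\le1/2$. As a minimum of affine functions of $1/\lambda$, the envelope is concave in $1/\lambda$. Thus $2F_\lambda\ge F_{\lambda_+}+F_{\lambda_-}$. By concavity of $\psi$ and (7),
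$$\log\int\frac{\pi_\lambda^2}{\pi_{\lambda_+}}\le\psi(\lambda_+)+\psi(\lambda_-)-2\psi(\lambda)\le\psi'(\lambda)\,\frac{2\lambda\eta^2}{1-\eta^2}\le\frac13.$$

(c) Let $x^*$ minimize $F$. Then
$$\frac{|x-x^*|^2}{2(\sigma^2+\lambda_0)}\le F_{\lambda_0}(x)\le\frac{|x-x^*|^2}{2\lambda_0}.$$
So the density of $\mathcal N(x^*,\lambda_0I)$ is at most $(1+\sigma^2/\lambda_0)^{d/2}\pi_{\lambda_0}$. Moreover, $\mathcal N(0,\lambda_0I)$ is $e^{D^2/\lambda_0}$-warm for $\mathcal N(x^*,\lambda_0I)$. The product of these two factors is at most $e$.

(d) Inequality (6) with $t=1$ gives $Z_0/Z_{\lambda_*}\ge1/(2e^2)\ge1/15$. Next, $B$ contains the ball of radius $1/2$, because otherwise it would lie in a slab of Gaussian measure less than $1/2$. Hence $\mathbb P(\xi\in tB)\ge1-4d/t^2$. With $t=2\sqrt{d/\delta}$, inequality (6) gives
$$Z_0/Z_{\lambda_f}\ge(1-\delta)e^{-\delta}\ge1-2\delta.$$
Finally, $\pi_{\lambda_f}\ge(Z_0/Z_{\lambda_f})\,\pi$ because $F_{\lambda_f}\le F$. ∎

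### B.2 Proof of Proposition 2

Here $\|\cdot\|$ and $\langle\cdot,\cdot\rangle_\rho$ refer to $L^2(\rho)$. Note that $\gamma T\ge\sqrt L\,T\ge1$. We first analyze the process $z_t=(x_t,p_t)$ with the exact jump rate $\langle p,n\rangle_+$.

**Step 1: invariance.** Let $H(x,p)=U(x)+|p|^2/2$ and $\mu\propto e^{-H}$. The speed $|p|$ grows by at most $\gamma$ per unit time. So the jump rate is bounded on bounded time intervals, and the process does not explode.

Fix $t$ and jump times $t_1<\dots<t_j<t$. The resulting map $z_0\mapsto(x_t,-p_t)$ is a bijection that preserves Lebesgue measure. When $z_0\sim\mu$, the density of $(z_0,t_1,\dots,t_j)$ is proportional to
$$\exp\Big(-H(z_0)-\int_0^t\langle p_s,n(x_s)\rangle_+\,ds\Big)\prod_{i\le j}\langle p_{t_i-},n(x_{t_i})\rangle_+ .$$
Along (2) we have $\dot H=\langle p,n\rangle$, and reflections preserve $H$. The exponent therefore equals $-H(z_t)-\int_0^t\langle-p_s,n(x_s)\rangle_+\,ds$. Each reflection also changes the sign of $\langle p,n\rangle$.

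Thus the display is equally the density of the reversed path $s\mapsto(x_{t-s},-p_{t-s})$, which obeys the same equations of motion. Integrating over the jump times and summing over $j$ shows that $z_t\sim\mu$.

Let $K$ be the kernel $x_0\mapsto x_\tau$ of one exact round. It preserves $\rho$. In stationarity, its Dirichlet form is
$$\mathcal E(g)=\langle g,(I-K)g\rangle_\rho=\tfrac12\,\mathbb E\big(g(x_\tau)-g(x_0)\big)^2.$$

**Step 2: a test function unchanged by reflections.** Let $V$ be a compactly supported Lipschitz vector field. Define
$$b=\frac{\langle\nabla U,V\rangle}{\gamma},\qquad\varphi(x,p)=\langle v,V(x)\rangle+\omega\,b(x),\qquad\operatorname{div}_\rho V=\operatorname{div}V-\langle\nabla U,V\rangle.$$
The vector $(V,b)$ is orthogonal to $n$, so (3) does not change $\varphi$. The derivative of $\varphi$ along (2) is
$$\mathcal D\varphi=\operatorname{div}_\rho V+\big(\langle v,\nabla V\,v\rangle-\operatorname{div}V\big)+\omega\langle v,\nabla b\rangle.$$
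In stationarity, $\varphi$ is almost surely differentiable at $z_s$ for almost every $s$. Hence $\varphi(z_t)-\varphi(z_0)=\int_0^t\mathcal D\varphi(z_s)\,ds$.

Let $g$ be bounded. We have $\mathbb E[g(x_0)\varphi(z_0)]=0$, and $\tau$ is an independent exponential time. Therefore
$$\mathbb E[g(x_0)\varphi(z_\tau)]=\int_0^\infty e^{-s/T}\,\mathbb E[g(x_0)\mathcal D\varphi(z_s)]\,ds=T\,\mathbb E[g(x_0)\mathcal D\varphi(z_\tau)].$$
With $\Psi=\mathcal D\varphi-\varphi/T$, this says $\mathbb E[g(x_0)\Psi(z_\tau)]=0$. Averaging over the velocities gives $\mathbb E[g(x_\tau)\Psi(z_\tau)]=\langle g,\operatorname{div}_\rho V\rangle_\rho$. Subtract the two identities and apply Cauchy–Schwarz:
$$\langle g,\operatorname{div}_\rho V\rangle_\rho^2\le2\,\mathcal E(g)\,\mathbb E_\mu\Psi^2. \tag{8}$$
The three terms of $\mathcal D\varphi$ and the term $\varphi/T$ are mutually orthogonal under the Gaussian velocities. Hence
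$$\mathbb E_\mu\Psi^2\le\|\operatorname{div}_\rho V\|^2+2\|\nabla V\|^2+\|\nabla b\|^2+\frac{\|V\|^2+\|b\|^2}{T^2}. \tag{9}$$

**Step 3: choice of the field.** We use the following consequence of (F4), proved in Appendix C.

**Lemma 2.** *Let $|g|\le1$ and $\mathbb E_\rho g=0$. There is a sequence of smooth functions $u$ with $|\nabla u|\le2T$ along which*
$$\|\mathcal Lu-g\|=o(1),\qquad\mathbb E_\rho\big[|\nabla^2u|^2+\langle\nabla u,\nabla^2U\,\nabla u\rangle\big]\le\|g\|^2+o(1).$$

Fix such a $g$, and put $G=\|g\|$ and $\beta=2T\sqrt{L\delta}$. Take
$$V=\chi\nabla u,\qquad\chi=\min\{1,(2-|\nabla U|/\gamma)_+\}.$$
The cutoff $\chi$ has compact support, on which $|\nabla U|\le2\gamma$. It equals $1$ outside a set of probability at most $\delta$, and $|\nabla\chi|\le L/\gamma\le\sqrt L$. Thus $|\nabla\chi|\,|\nabla u|$ has norm at most $\beta$.

Omitting terms that vanish along the sequence, we obtain
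$$\|\operatorname{div}_\rho V\|\le G+\beta,\qquad\|\nabla V\|\le G+\beta,\qquad\|V\|\le TG,\qquad\|b\|\le2TG.$$
The last two bounds use $\nabla^2U\succeq T^{-2}I$. Since $0\preceq\nabla^2U\preceq\gamma^2I$, we also have
$$|\nabla b|\le\frac{|\nabla^2U\,V|}{\gamma}+2|\nabla V|\le\langle\nabla u,\nabla^2U\,\nabla u\rangle^{1/2}+2|\nabla V|.$$
So $\|\nabla b\|\le3(G+\beta)$, and (9) is at most $17(G+\beta)^2$. On the other side of (8), the identity $\operatorname{div}_\rho V=\chi\mathcal Lu+\langle\nabla\chi,\nabla u\rangle$ gives
$$\langle g,\operatorname{div}_\rho V\rangle_\rho\ge G^2-\delta-G\beta.$$
Suppose $G\ge4\beta$. Then $\delta\le G^2/64$, and passing to the limit in (8) yields
$$\mathcal E(g)\ge\frac{(47/64)^2}{34\,(5/4)^2}\,G^2\ge\frac{G^2}{100}. \tag{10}$$

**Step 4: mixing.** The lazy kernel $\bar K=(I+K)/2$ preserves the conditions $|g|\le1$ and $\mathbb E_\rho g=0$. It satisfies $\|\bar Kg\|^2\le\|g\|^2-\mathcal E(g)/2$. By (10),
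$$\|\bar K^Jg\|\le\max\{4\beta,\ e^{-J/400}\}\le8\gamma T\sqrt\delta.$$
Apply this to $g=\mathbf 1_A-\rho(A)$ and use Cauchy–Schwarz. From a $9$-warm start, the exact chain ends within TV distance $24\gamma T\sqrt\delta$ of $\rho$.

**Step 5: the capped rate.** Algorithm 1 simulates the process whose jump rate is capped at $\Lambda$. Couple it with the exact process by thinning. In stationarity, they separate during $J$ rounds with probability at most $JT\,\mathbb E_\mu(\langle p,n\rangle-\Lambda)_+$.

Given $x$, the variable $\langle p,n\rangle$ is a centered Gaussian with variance $|\nabla U|^2+\gamma^2$. Since $\mathbb E_\rho|\nabla U|^2=\mathbb E_\rho\Delta U\le dL$,
$$\mathbb E_\mu\langle p,n\rangle^2\le2d\gamma^2,\qquad\mu\big(\langle p,n\rangle>\Lambda\big)\le\delta+e^{-\Lambda^2/(4\gamma^2)}=2\delta.$$
By Cauchy–Schwarz, the separation probability is at most $2J\gamma T\sqrt{d\delta}$ in stationarity. From a $9$-warm start, it is at most three times the square root of this. Adding the error of Step 4 gives the stated bound.

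Finally, a round evaluates $\Lambda T$ gradients in expectation, whatever its initial state. ∎

## Appendix C. Proofs of auxiliary lemmata

### C.1 Proof of Lemma 1

(i) Let $x^*$ minimize $f$. By convexity, $f(x)\le\min f+td$ implies $f(x^*+(x-x^*)/t)\le\min f+d$. Use the center $x^*+(x_0-x^*)/t$ in Definition 1.

(ii) Normalize $\min f=0$ and let $X\sim\pi$. For $0<t\le1$, convexity gives $f(x^*+t(x-x^*))\le tf(x)$. Hence $\int e^{-tf}\le t^{-d}\int e^{-f}$. Differentiating at $t=1$ gives $\mathbb Ef(X)\le d$, and so $f(m)\le d$ by Jensen's inequality.

Let $A=\{z:f(m+z)\le f(m)+d\}$. This is a convex body with the origin in its interior. Convexity along rays gives $\|z\|_A\le1+f(m+z)/d$, so $\mathbb E\|X-m\|_A\le2$. With $\Sigma=\operatorname{Cov}\pi$, Jensen's inequality and (F3) imply
$$\mathbb E\|s_1\xi\|_A\le\mathbb E\|\Sigma^{1/2}\xi\|_A\le2Q_d.$$
By Markov's inequality, $r'\xi\in A$ with probability at least $7/8$. On this event, $f(m+r'\xi)\le2d$. ∎

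### C.2 Proof of Lemma 2

Suppose first that $U$ and $g$ are smooth. Then $u=-\int_0^\infty P_tg\,dt$ is smooth and solves $\mathcal Lu=g$. By (F4),
$$|\nabla u|\le\|g\|_\infty\int_0^\infty\frac{dt}{T\sqrt{e^{2t/T^2}-1}}\le1.6\,T\,\|g\|_\infty,$$
and Bochner's identity gives the second claim.

In general, convolve $U$ with a Gaussian of vanishing variance. The resulting $\widetilde U$ has the same bounds on its Hessian. Because $\nabla U$ is Lipschitz, $\widetilde U\to U$ and $\nabla\widetilde U\to\nabla U$ uniformly, while $\nabla^2\widetilde U\to\nabla^2U$ boundedly almost everywhere. In particular, $\tilde\rho\propto e^{-\widetilde U}$ satisfies $\tilde\rho/\rho\to1$ uniformly.

Choose smooth $\tilde g\to g$ in $L^2(\rho)$ with $\mathbb E_{\tilde\rho}\tilde g=0$ and $\|\tilde g\|_\infty\le1+o(1)$. Apply the smooth case to $(\widetilde U,\tilde g)$. Eventually $|\nabla u|\le2T$. This uniform bound lets us replace $\nabla\widetilde U$, $\nabla^2\widetilde U$ and $\tilde\rho$ by $\nabla U$, $\nabla^2U$ and $\rho$ in both conclusions, at a cost of $o(1)$. ∎
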